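# Asymptotically Optimal Rates for Decentralized Top-$K$ Secure Aggregation with User Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In top-$K$ secure aggregation, each of $N$ users keeps $K$ entries of a length-$L$ gradient over $\mathbb F_q$. At least $U$ survivors must recover the sum, and any $T$ colluders must learn nothing more. The scheme of Tang, Zhu, and Tang has a short first phase, but sends $L/(U-T)$ symbols per user in the second phase, however small $K$ is. We determine the optimal cost of both phases up to an additive $O(1+\log_qL)$ symbols, for $1\le T<U<N$, $q\ge N+U$, and inputs of full support. Let $\Lambda_j$ be the base-$q$ logarithm of the number of vectors of weight at most $jK$. The two optimal costs are $\Lambda_1$ and $\Lambda_{N-2}/(U-T)$, and one scheme attains both with zero error and perfect security. If delayed messages of dropped users may be observed, $\Lambda_{N-2}$ becomes $\Lambda_{N-1}$. These schemes use a trusted dealer and exponentially long keys. We also give dealer-free schemes that send at most $\lceil2\Lambda_{N-1}/(U-T)\rceil$ symbols in the second phase. One of them, at the price of a longer first message, lowers the offline communication from quadratic to nearly linear in $L$.

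## I. Introduction

Secure aggregation [1] lets the users of a federated learning system add their gradients without disclosing them individually. When users may drop out, a second phase removes the masks that fail to cancel. For dense inputs, Zhao and Sun [2] showed that the optimal rates of the two phases are $1$ and $1/(U-T)$, and LightSecAgg [3] attains them without a dealer. Li *et al.* [4] obtained the corresponding region for decentralized federated learning (DFL), where the users themselves decode. Zhu, Wan, and Caire [5] studied rates that adapt to the realized dropout set.

Sparse inputs should be cheaper to aggregate, but their supports must be hidden too. For one-hot inputs, Chen *et al.* [6] proved that $\Theta(N\log L)$ bits per user are necessary and sufficient when $N\ll L$. They use a linear sketch in a single-server model whose recovery messages depend only on the keys and the dropout set. Computationally secure aggregation of block-sparse vectors is treated in [7].

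The closest work is that of Tang, Zhu, and Tang [8], who formulated information-theoretic top-$K$ aggregation in DFL and achieved
$$R_1=\frac{K+\log_q\binom LK}{L},\qquad R_2=\frac1{U-T}.$$
Their second rate is that of dense aggregation, and each user sends $2L^2/(U-T)$ symbols to every other user offline. They give no converse, and we know of no later improvement.

In this paper, we characterize both rates in the model of [8], up to $O(1+\log_qL)$ symbols, whenever at least one dropout must be tolerated and the inputs have full support. Conditioning on the inputs of $T$ colluders, as in the converse for dense inputs, accounts only for the nonzero entries of the other users. We close the resulting gap by exchanging the inputs of two users. The matching scheme uses a dealer. It labels the candidate sums at random, so that each decoder can use its own input as side information, and it lets the first phase reveal a hash of the sum when nobody drops out. We then give dealer-free schemes with polynomial offline cost, whose second phase is within a factor of two, up to rounding, of the optimum with delayed messages.

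Several tools are borrowed. The converse uses distribution switching [9]. The optimal scheme builds on one-time truth tables [10], packed secret sharing [11], zero-sum masks [1], and a hashing theorem of Dhar and Dvir [12]. The dealer-free schemes combine the mask elimination of [8] with linear sketches, as in [6], and with shares of randomly shifted functions [13]. One of them uses batch codes [14] in the way they are used for multi-point function secret sharing in [15].

*Notation:* We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal A}=(X_n)_{n\in\mathcal A}$. Entropies are in base $q$, and $\mathbf e_k$ is the $k$-th unit vector. Define
$$\mathcal B_j=\{\mathbf s\in\mathbb F_q^L:\mathrm{wt}(\mathbf s)\le jK\},\qquad \Lambda_j=\log_q|\mathcal B_j|=\log_q\sum_{i=0}^{\min\{jK,L\}}\binom Li(q-1)^i .$$
Since $\mathcal B_{i+j}=\mathcal B_i+\mathcal B_j$, we have $\Lambda_{i+j}\le\Lambda_i+\Lambda_j$. Also $\min\{jK,L\}\le\Lambda_j\le L$.

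## II. Problem Formulation

We use the model of [8]. Let $1\le T<U\le N$, $1\le K\le L$, and $q\ge N+U$, and put $D=U-T$. User $n$ holds $W_n\in\mathbb F_q^L$ and forms $\mathbf s_n=\mathsf{TopK}(W_n)$ by zeroing all but $K$ entries of largest magnitude. Zero is the unique element of smallest magnitude, and ties are broken by a common rule. The range of $\mathsf{TopK}$ is therefore $\mathcal B_1$. For a set $\mathcal A$ of users, let $S(\mathcal A)=\sum_{n\in\mathcal A}\mathbf s_n$.

The input distribution is left unspecified in [8]. We allow any joint distribution of *full support*, such as the uniform one. User $n$ also holds a finite-valued key $Z_n$. The keys may be arbitrarily correlated, but are independent of the inputs.

**Masked-Input Phase:** User $n$ broadcasts $X_n$, a function of $(\mathbf s_n,Z_n)$. The survivors form a set $\mathcal U_1$ with $|\mathcal U_1|\ge U$.

**Mask-Elimination Phase:** User $n\in\mathcal U_1$ broadcasts $Y_n=Y_n^{\mathcal U_1}$, a function of $(W_n,Z_n,X_{\mathcal U_1})$. The survivors form a set $\mathcal U_2\subseteq\mathcal U_1$ with $|\mathcal U_2|\ge U$.

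The following must hold for all such $\mathcal U_1$ and $\mathcal U_2$.

- **Correctness:** For every $n\in\mathcal U_2$,
$$H\big(S(\mathcal U_1)\mid X_{\mathcal U_1},Y_{\mathcal U_2},W_n,Z_n\big)=0.\tag{1}$$
- **Security:** For every $\mathcal T\subseteq[N]$ with $0\le|\mathcal T|\le T$,
$$I\big(W_{[N]};Z_{\mathcal T},X_{\mathcal U_1},Y_{\mathcal U_2}\mid S(\mathcal U_1),W_{\mathcal T}\big)=0.\tag{2}$$

A user who is declared dropped may only be slow. As in [2], one may therefore require (2) with $X_{[N]}$ in place of $X_{\mathcal U_1}$. We call this *strong security*.

It suffices to check (2) for $\mathcal U_2=\mathcal U_1$. By full support, both constraints can be read as statements about a run on fixed inputs $w=(w_1,\dots,w_N)$, in which only the keys are random. Constraint (1) says that a fixed decoding function is correct for every $w$. Constraint (2) says that the law of $(Z_{\mathcal T},X_{\mathcal U_1},Y_{\mathcal U_1})$ depends on $w$ only through $(S(\mathcal U_1),w_{\mathcal T})$.

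The rates are
$$R_1=\max_n\frac{H(X_n)}L,\qquad R_2(u)=\max_{|\mathcal U_1|=u}\ \max_{n\in\mathcal U_1}\frac{H(Y_n^{\mathcal U_1})}L,\qquad R_2=\max_{U\le u\le N}R_2(u).$$
Our goal is to find their smallest possible values.

## III. The Proposed Sparse Secure Aggregation

All our schemes use packed secret sharing [11]. Fix distinct elements $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_U$ of $\mathbb F_q$. To *share* a matrix $\mathbf G$ with $D$ columns, choose a vector polynomial $f$ of degree less than $U$. Its values at $\beta_1,\dots,\beta_D$ are the columns of $\mathbf G$, and its values at $\beta_{D+1},\dots,\beta_U$ are independent and uniform. The share of user $n$ is $f(\alpha_n)$. Such a polynomial is freely and uniquely specified by its values at any $U$ points, which gives three properties.

- (P1) Any $U$ shares determine $\mathbf G$.
- (P2) Any $T$ or fewer shares are jointly uniform, whatever $\mathbf G$ is.
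- (P3) $\mathbf G$ and any $T$ shares determine all the shares.

### A. An Illustrated Example

Take $N=5$, $U=4$, $T=2$, $K=1$, $L=64$, and $q=11$. Then $|\mathcal B_1|=641$ and $|\mathcal B_3|=41{,}866{,}241$. We describe the part of the scheme that serves $\mathcal U_1=\{1,2,3,4\}$.

**Offline Phase:** Number the elements of $\mathcal B_1$ by $\mathbb Z_{641}$, and give each user a uniform mask in $\mathbb Z_{641}$. For each possible tuple of four first messages, the dealer removes the masks to find the inputs $\hat{\mathbf s}_1,\dots,\hat{\mathbf s}_4$ that would produce it. User $n$ would know that the sum lies in $\hat{\mathbf s}_n+\mathcal B_3$. These four sets contain at most $4|\mathcal B_3|<11^8$ vectors in all, and the dealer gives these vectors distinct random labels in $\mathbb F_{11}^{4\times2}$. Each user receives the labels of its own set and a share of the label of $\sum_n\hat{\mathbf s}_n$.

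**Masked-Input Phase:** Each user broadcasts the masked number of its sparse input.

**Mask-Elimination Phase:** Each user broadcasts its share for the observed tuple. It then reconstructs the label and looks it up in its own set.

A share has $4$ symbols, against $32$ in [8]. The converse below shows that $\Lambda_3/2\approx3.66$ symbols are necessary.

### B. General Construction of Sparse Secure Aggregation

The construction has a public matrix $\mathbf A\in\mathbb F_q^{t\times L}$ as a parameter. The example is the case $t=0$. Let $F$ be the largest number of vectors of $\mathcal B_1$ with the same image under $\mathbf A$. Choose $\iota:\mathcal B_1\to\mathbb Z_F$ to be injective on each such fiber. Then
$$\mathrm{enc}(\mathbf s)=(\mathbf A\mathbf s,\iota(\mathbf s))\in\mathbb G:=\mathbb F_q^t\times\mathbb Z_F$$
is injective on $\mathcal B_1$. Fix a left inverse $\mathrm{dec}:\mathbb G\to\mathcal B_1$. For $x\in\mathbb G$, let $x'$ denote its component in $\mathbb F_q^t$.

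**Offline Phase:** The dealer draws masks $r_1,\dots,r_N\in\mathbb G$ uniformly subject to $\sum_nr_n'=\mathbf 0$, and gives $r_n$ to user $n$.

A *page* is a pair $(\mathcal U,x)$ with $\mathcal U\subseteq[N]$, $u=|\mathcal U|\ge U$, and $x\in\mathbb G^{\mathcal U}$. For each page and each $n\in\mathcal U$, put $\hat{\mathbf s}_n=\mathrm{dec}(x_n-r_n)$ and
$$\mathcal C_n=\begin{cases}\hat{\mathbf s}_n+\mathcal B_{u-1},&u<N,\\[2pt] \{\mathbf y\in\hat{\mathbf s}_n+\mathcal B_{N-1}:\mathbf A\mathbf y=\sum_ix_i'\},&u=N.\end{cases}\tag{3}$$
The set $\mathcal C_n$ depends only on the page and on $r_n$. Let $\mathcal C=\bigcup_{n\in\mathcal U}\mathcal C_n$. Let $\ell_u$ be the least integer such that $q^{D\ell_u}\ge|\mathcal C|$ for all pages with $|\mathcal U|=u$ and all values of the masks.

With fresh randomness for each page, the dealer does the following.

1. It draws a uniformly random injection $\lambda:\mathcal C\to\mathbb F_q^{\ell_u\times D}$.
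2. It shares $\lambda(\sum_{n\in\mathcal U}\hat{\mathbf s}_n)$, or the zero matrix if this sum is not in $\mathcal C$.
3. It gives each $n\in\mathcal U$ its share and the restriction of $\lambda$ to $\mathcal C_n$.

The key $Z_n$ consists of $r_n$ and the data of user $n$ on all pages.

**Masked-Input Phase:** User $n$ broadcasts $X_n=\mathrm{enc}(\mathbf s_n)+r_n$.

**Mask-Elimination Phase:** User $n\in\mathcal U_1$ broadcasts its share on the page $(\mathcal U_1,X_{\mathcal U_1})$, which we call the *open* page.

To verify (1), note that $\hat{\mathbf s}_n=\mathbf s_n$ on the open page, and that $S(\mathcal U_1)\in\mathbf s_n+\mathcal B_{u-1}$. If $u=N$, the masks cancel, so $\sum_iX_i'=\mathbf AS([N])$. Thus $S(\mathcal U_1)\in\mathcal C_n$ for every $n\in\mathcal U_1$. By (P1), each $n\in\mathcal U_2$ recovers $\lambda(S(\mathcal U_1))$, and it then inverts $\lambda$ on $\mathcal C_n$.

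*Performance Analysis:* We have $LR_1\le t+\log_qF$. Since $|\mathcal C|\le u|\mathcal B_{u-1}|$ and $u<q$,
$$LR_2(u)\le\ell_u\le\left\lceil\frac{\Lambda_{u-1}+1}D\right\rceil,\qquad U\le u\le N.\tag{4}$$
For $t=0$ we have $F=|\mathcal B_1|$, and so $LR_1\le\Lambda_1$.

A suitable $\mathbf A$ improves (4) at $u=N$. Every element of $\mathcal C_n$ can be written as $\hat{\mathbf s}_n+\mathbf a+\mathbf b$ with $\mathbf a\in\mathcal B_{N-2}$ and $\mathbf b\in\mathcal B_1$. Once $\mathbf a$ is chosen, (3) fixes $\mathbf A\mathbf b$, which leaves at most $F$ choices of $\mathbf b$. Hence
$$|\mathcal C|\le NF|\mathcal B_{N-2}|\qquad\text{when }u=N.\tag{5}$$

**Lemma 1.** *Let $\nu=\lceil\log_q(256L)\rceil$. There is a matrix $\mathbf A$ with $q^tF\le2|\mathcal B_1|$ and $F\le2q^{4\nu}$.*

*Proof.* We use [12, Theorem 2.1] with $\tau=1$ and $\delta=1/2$, which gives the following statement. Let $L\ge5$, let $Q\ge256L$ be a prime power, and let $\mathcal S\subseteq\mathbb F_Q^L$ satisfy $Q^r<|\mathcal S|\le Q^{r+1}$ for an integer $4\le r\le L-1$. Then some linear map $\mathbb F_Q^L\to\mathbb F_Q^{r-3}$ has at most $2|\mathcal S|/Q^{r-3}$ points of $\mathcal S$ in each fiber.

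Take $Q=q^\nu$ and $\mathcal S=\mathcal B_1\subseteq\mathbb F_q^L\subseteq\mathbb F_Q^L$. If $|\mathcal B_1|\le Q^4$, then $t=0$ works. Otherwise $Q^4<|\mathcal B_1|\le Q^L$, so $L\ge5$ and a suitable $r$ exists. The restriction of the map to $\mathbb F_q^L$ is an $\mathbb F_q$-linear map into $\mathbb F_q^t$ with $t=\nu(r-3)$. It satisfies $F\le2|\mathcal B_1|/q^t\le2Q^4$. ∎

With this matrix, (4), (5), and $2N\le q^2$ give
$$LR_1\le\Lambda_1+\log_q2,\qquad LR_2\le\left\lceil\frac{\Lambda_{N-2}+4\nu+2}D\right\rceil.\tag{6}$$

*Security Analysis:* Fix the inputs $w$ and the sets $\mathcal T$ and $\mathcal U_1$, and write $S=S(\mathcal U_1)$.

We first consider $(r_{\mathcal T},X_{\mathcal U_1})$. Any $N-1$ masks are independent and uniform. So if $\mathcal U_1\cup\mathcal T\ne[N]$, then $X_{\mathcal U_1\setminus\mathcal T}$ is uniform given $r_{\mathcal T}$. If $\mathcal U_1\cup\mathcal T=[N]$, then given $r_{\mathcal T}$ it is uniform subject to
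$$\sum_{n\in\mathcal U_1\setminus\mathcal T}X_n'=\mathbf A\big(S-S(\mathcal U_1\cap\mathcal T)\big)-\sum_{n\in\mathcal T}r_n'.$$
The first messages of the colluders are functions of $(w_{\mathcal T},r_{\mathcal T})$. In both cases, the law of $(r_{\mathcal T},X_{\mathcal U_1})$ depends only on $(S,w_{\mathcal T})$.

Now condition on all $N$ masks. This fixes the open page and makes the data of different pages independent. The restriction of a uniform injection to a fixed subset of its domain is a uniform injection on that subset. The colluders therefore observe the following.

- On a page $(\mathcal U,x)$ that is not open, they see a uniform injection on $\bigcup_{n\in\mathcal T\cap\mathcal U}\mathcal C_n$. They also see at most $T$ shares, which by (P2) are uniform and independent of the injection.
- On the open page, their data and $Y_{\mathcal U_1}$ can be generated by drawing a uniform injection $\lambda$ on $\{S\}\cup\bigcup_{n\in\mathcal T\cap\mathcal U_1}\mathcal C_n$ and sharing $\lambda(S)$.

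The codomains are public, and the sets $\mathcal C_n$ with $n\in\mathcal T$ are determined by the page and $r_{\mathcal T}$. These conditional laws thus depend only on $(r_{\mathcal T},X_{\mathcal U_1},S)$. Together with the previous paragraph, this proves (2).

If $t=0$, all $N$ masks are independent, so $X_{[N]\setminus\mathcal T}$ is uniform given $r_{\mathcal T}$. The same argument then proves strong security.

*Optimality Analysis:* Let $U<N$, and consider any scheme that satisfies (1) and (2). We use the following observation repeatedly.

**Lemma 2.** *Suppose that a function of $w$ is invariant under permutations of the inputs indexed by $\mathcal I\subseteq[N]$, and does not depend on $w_j$ for some $j\in\mathcal I$. Then it does not depend on $w_{\mathcal I}$.*

*Proof.* To change $w_i$ for $i\in\mathcal I$, exchange inputs $i$ and $j$, change input $j$, and exchange them again. No step changes the value of the function. ∎

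Fix $\mathcal U_1$ of size $u\ge U$, and assume that either $u<N$ or the scheme is strongly secure.

*Step 1: For $\mathcal T\subseteq\mathcal U_1$ with $|\mathcal T|=T$, the law of $(Z_{\mathcal T},X_{\mathcal U_1})$ depends only on $w_{\mathcal T}$.*

Suppose that $u<N$, and pick $j\notin\mathcal U_1$. The variables in question are part of the view of $\mathcal T$ when nobody drops out. By (2) for the survivor set $[N]$, their law is a function of $(S([N]),w_{\mathcal T})$. It is therefore symmetric in the inputs indexed by $[N]\setminus\mathcal T$. It does not depend on $w_j$, which is not used to compute these variables, so Lemma 2 applies.

Suppose instead that $u=N$. For each $j\notin\mathcal T$, strong security for the survivor set $[N]\setminus\{j\}$ shows that the law does not depend on $w_j$.

*Step 2: For such $\mathcal T$ and any $n\in\mathcal T$, the law of $V=(Z_n,X_{\mathcal U_1},Y_{\mathcal T})$ depends only on $w_n$.*

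The variable $V$ is a function of $(w_{\mathcal T},Z_{\mathcal T},X_{\mathcal U_1})$. By Step 1, its law depends only on $w_{\mathcal T}$. But $V$ is also part of the view of user $n$ alone. By (2) for the coalition $\{n\}$, its law is symmetric in the inputs indexed by $\mathcal U_1\setminus\{n\}$. This set contains a user outside $\mathcal T$, because $u>T$. Lemma 2 now removes the dependence on $w_{\mathcal T\setminus\{n\}}$.

*Step 3: The law of each single message $X_n$ or $Y_n^{\mathcal U_1}$ does not depend on $w$.*

The law of $X_n$ depends only on $w_n$. The same holds for $Y_n$ by Step 2, since every $n\in\mathcal U_1$ lies in some admissible $\mathcal T$. By (2) for the empty coalition, these two laws are symmetric in the inputs indexed by $[N]$ and by $\mathcal U_1$, respectively. Lemma 2 applies again.

We may therefore switch to any input distribution that is independent of the keys. The entropies $H(X_n)$ and $H(Y_n)$ do not change, and the decoders remain correct.

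*Step 4: The second rate.* Choose $n\in\mathcal T\subseteq\mathcal U_2\subseteq\mathcal U_1$ with $|\mathcal T|=T$ and $|\mathcal U_2|=U$. Fix $W_n$, and distribute the other inputs so that $S=S(\mathcal U_1)$ is uniform on $\mathbf s_n+\mathcal B_{u-1}$. This is possible because $\mathcal B_{u-1}$ is the $(u-1)$-fold sumset of $\mathcal B_1$. By Step 2, $V$ is independent of $S$. User $n$ decodes $S$ from $V$ and $Y_{\mathcal U_2\setminus\mathcal T}$, so
$$\Lambda_{u-1}=H(S\mid V)\le\sum_{i\in\mathcal U_2\setminus\mathcal T}H(Y_i)\le D\,L\,R_2(u).\tag{7}$$

*Step 5: The first rate.* Now take the survivor sets $[N]$ and $[N]\setminus\{n\}$ in the two phases. Fix all inputs but $W_n$, and make $\mathbf s_n$ uniform on $\mathcal B_1$. Then $X_n$ and the keys of the other users determine everything that those users send and decode. Hence they determine $\mathbf s_n$, and
$$\Lambda_1=H(\mathbf s_n\mid Z_{[N]\setminus\{n\}})\le H(X_n)\le LR_1.\tag{8}$$

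Combining (4) and (6) with (7) and (8) proves our main result.

**Theorem 1.** *Let $1\le T<U<N$, $1\le K\le L$, and $q\ge N+U$. Let the inputs have full support, allow arbitrary correlated keys, and put $\nu=\lceil\log_q(256L)\rceil$.*

*(i) Every correct and secure scheme satisfies the lower bounds below, and one such scheme satisfies both upper bounds:*
$$\Lambda_1\le LR_1\le\Lambda_1+\log_q2,\qquad \frac{\Lambda_{N-2}}{U-T}\le LR_2\le\left\lceil\frac{\Lambda_{N-2}+4\nu+2}{U-T}\right\rceil.$$

*(ii) Every correct and strongly secure scheme has $LR_1\ge\Lambda_1$ and $LR_2\ge\Lambda_{N-1}/(U-T)$. One such scheme has*
$$LR_1=\Lambda_1,\qquad LR_2\le\left\lceil\frac{\Lambda_{N-1}+1}{U-T}\right\rceil.$$

*(iii) For each $U\le u<N$, every correct and secure scheme has $LR_2(u)\ge\Lambda_{u-1}/(U-T)$. Both schemes above have $LR_2(u)\le\lceil(\Lambda_{u-1}+1)/(U-T)\rceil$.*

In (i), the first-phase gap is at most one bit, and the second-phase gap is less than seven symbols when $q\ge256L$. In (ii) and (iii), the second-phase gap is less than two symbols. The upper bounds also hold for $U=N$, but we claim no converse in that case.

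*Remark 1 (Capacity Region).* Fix $N,U,T,q$ as in Theorem 1, and let $L\to\infty$ with $K/L\to\kappa$. Let $h_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$ for $x\le1-1/q$, and $h_q(x)=1$ for larger $x$. The standard estimate of Hamming balls gives $\Lambda_j/L\to h_q(j\kappa)$. The limiting rate region of the problem of [8] is therefore exactly
$$R_1\ge h_q(\kappa),\qquad R_2\ge\frac{h_q((N-2)\kappa)}{U-T}.$$
Under strong security, $N-2$ becomes $N-1$. In particular, the second rate of [8] is asymptotically optimal under (2) if and only if $(N-2)\kappa\ge1-1/q$.

*Remark 2 (Other Compressors).* The proof of Theorem 1 uses only that all users have the same input alphabet and compressor, and that $\mathcal B_j$ is the $j$-fold sumset of the compressor's range. With $\Lambda_j$ redefined accordingly, it also covers block sparsity and values restricted to a bounded quantization range.

### C. Construction Without a Dealer

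The model permits the keys of Section III-B, but they need a dealer and have exponential length. We now let the users generate the keys over private pairwise channels, as in [8]. The *offline cost* $J$ is the number of symbols that each user sends to each other user.

Fix a public matrix $\mathbf H\in\mathbb F_q^{m\times L}$ that is injective on $\mathcal B_{N-1}$. Equivalently, its kernel contains no nonzero vector of $\mathcal B_{2N-2}$.

- If $q\le L$, take $m=\lceil\Lambda_{2N-2}\rceil$. For a uniform matrix, the expected number of such kernel vectors is $(|\mathcal B_{2N-2}|-1)q^{-m}<1$, so a suitable $\mathbf H$ exists.
- If $q>L$, take $m=\min\{L,2(N-1)K\}$ and $\mathbf H=(\gamma_k^j)_{0\le j<m,\,k\in[L]}$ with distinct nonzero $\gamma_k$. Any $m$ columns are independent, so $\mathbf H$ is suitable. It can be inverted on $\mathcal B_{N-1}$ in polynomial time by Reed–Solomon syndrome decoding [16], or by linear algebra if $m=L$.

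In both cases $m\le\min\{L,\lceil2\Lambda_{N-1}\rceil\}$. Put $\ell=\lceil m/D\rceil$. Let $\mathsf{Sk}(\mathbf s)$ be the vector $\mathbf H\mathbf s$, padded with zeros and arranged as an $\ell\times D$ matrix.

An *encoder* consists of a random seed $\rho$, a matrix $\mathbf G(\rho)\in\mathbb F_q^{J\times D}$, a message $X(\mathbf s,\rho)$, and a public matrix $\boldsymbol\Phi(x)\in\mathbb F_q^{\ell\times J}$ for each message $x$. We require two properties.

- (E1) The law of $X(\mathbf s,\rho)$ is the same for all $\mathbf s\in\mathcal B_1$.
- (E2) $\boldsymbol\Phi(X(\mathbf s,\rho))\,\mathbf G(\rho)=\mathsf{Sk}(\mathbf s)$ for all $\mathbf s\in\mathcal B_1$ and all $\rho$.

**Offline Phase:** Each user $n$ draws an independent seed $\rho_n$ and shares $\mathbf G(\rho_n)$ using a polynomial $f_n$. Its key is $Z_n=(\rho_n,f_n,(f_i(\alpha_n))_{i\in[N]})$.

**Masked-Input Phase:** User $n$ broadcasts $X_n=X(\mathbf s_n,\rho_n)$.

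**Mask-Elimination Phase:** User $n\in\mathcal U_1$ broadcasts $Y_n=f(\alpha_n)$, where $f=\sum_{i\in\mathcal U_1}\boldsymbol\Phi(X_i)f_i$.

By (E2) and linearity, the $Y_n$ are shares of $\mathsf{Sk}(S(\mathcal U_1))$. Each $n\in\mathcal U_2$ recovers this matrix by (P1), subtracts $\mathsf{Sk}(\mathbf s_n)$, and inverts $\mathbf H$ on $\mathcal B_{N-1}$. This proves (1).

*Performance Analysis:* The second message has $\ell$ symbols. The other two costs depend on the encoder, and we give three.

*(a) Permutation encoder.* This is the encoder of [8], applied to the sketch. The seed is a uniform permutation $\pi$ of $[L]$ and a uniform $\mathbf r\in\mathbb F_q^L$. Extend the support of $\mathbf s$ to a $K$-set $\mathcal K$ by a fixed rule, and send the unordered set $X=\{(\pi(k),s_k+r_k):k\in\mathcal K\}$. This message is uniform over $\binom LKq^K$ values, so (E1) holds. Let $\mathbf G$ stack the blocks $\mathbf P_i=\mathsf{Sk}(\mathbf e_{\pi^{-1}(i)})$ and $\mathbf Q_i=r_{\pi^{-1}(i)}\mathbf P_i$ for $i\in[L]$. Then $\sum_{(i,x)\in X}(x\mathbf P_i-\mathbf Q_i)=\mathsf{Sk}(\mathbf s)$, which is (E2) with $J=2L\ell$.

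*(b) List encoder.* We place each nonzero entry in its own short public list, using a standard random batch code.

**Lemma 3.** *Let $M$ be an integer with $K<M\le2K$, and put*
$$g=2+\left\lceil\frac{\ln(3e^2L/M)}{\ln(M/K)}\right\rceil,\qquad B=g\left\lceil\frac LM\right\rceil.$$
*There are lists $c_1,\dots,c_M:\mathbb Z_B\to[L]$ such that any $K$ or fewer coordinates can be assigned to distinct lists that contain them.*

*Proof.* Draw $g$ independent uniform injections of $[L]$ into an array with $M$ rows and $\lceil L/M\rceil$ columns. List $b$ holds the coordinates that some injection places in row $b$, padded arbitrarily to length $B$. One injection places $a$ given coordinates within $a$ given rows with probability at most $(a/M)^a$. So Hall's condition fails for some set of at most $K$ coordinates with probability at most
$$\sum_{a=1}^K\binom La\binom Ma\Big(\frac aM\Big)^{ag}\le\sum_{a=1}^K\left[\frac{e^2L}M\Big(\frac KM\Big)^{g-2}\right]^a\le\sum_{a\ge1}3^{-a}<1.$$
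Hall's marriage theorem completes the proof. ∎

Write $\mathbf s=\sum_{b\in[M]}v_b\mathbf e_{c_b(i_b)}$, with $v_b=0$ and $i_b=0$ for unused lists. The seed consists of independent uniform pairs $(\tau_b,r_b)\in\mathbb Z_B\times\mathbb F_q$. The message consists of the pairs $(j_b,x_b)=(i_b+\tau_b,v_b+r_b)$, and is uniform. For $b\in[M]$ and $\tau\in\mathbb Z_B$, let $\mathbf P_{b,\tau}$ be the $D\times D$ identity matrix if $\tau=\tau_b$, and the zero matrix otherwise. Let $\mathbf G$ stack all the blocks $\mathbf P_{b,\tau}$ and $\mathbf Q_{b,\tau}=r_b\mathbf P_{b,\tau}$. Then
$$\sum_{b,\tau}\mathsf{Sk}(\mathbf e_{c_b(j_b-\tau)})\,(x_b\mathbf P_{b,\tau}-\mathbf Q_{b,\tau})=\sum_bv_b\,\mathsf{Sk}(\mathbf e_{c_b(i_b)})=\mathsf{Sk}(\mathbf s).$$
The coefficients of the blocks depend only on the message, so (E2) holds with $J=2DMB\le6DgL$.

*(c) Power encoder.* Let $q>L$, and write $\mathbf s=\sum_{b\in[K]}v_b\mathbf e_{k_b}$, allowing $v_b=0$. The seed consists of independent uniform pairs $(\theta_b,r_b)\in\mathbb F_q^*\times\mathbb F_q$. The message consists of the pairs $(y_b,x_b)=(\gamma_{k_b}/\theta_b,\,v_b+r_b)$, and is uniform. Let $\mathbf d_j$ be the unit row vector of length $D$ that marks the column of $\mathsf{Sk}(\mathbf s)$ holding $(\mathbf H\mathbf s)_j$. Let $\mathbf G$ have the rows $\mathbf p_{b,j}=\theta_b^j\mathbf d_j$ and $\mathbf q_{b,j}=r_b\mathbf p_{b,j}$, for $b\in[K]$ and $0\le j<m$. Then
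$$\sum_by_b^j\,(x_b\mathbf p_{b,j}-\mathbf q_{b,j})=\sum_bv_b\gamma_{k_b}^j\mathbf d_j=(\mathbf H\mathbf s)_j\,\mathbf d_j.$$
Each row of $\mathsf{Sk}(\mathbf s)$ is a sum of such vectors, so (E2) holds with $J=2Km$.

*Security Analysis:* Fix the inputs $w$ and the sets $\mathcal T$ and $\mathcal U_1$, and extend $\mathcal T$ to a set $\mathcal T^+$ of exactly $T$ users. Let $\Omega$ consist of $X_{[N]}$, the seeds and polynomials of the users in $\mathcal T$, and the shares $f_i(\alpha_n)$ for $i\notin\mathcal T$ and $n\in\mathcal T^+$.

For $i\notin\mathcal T$, these shares are uniform and independent of $\rho_i$ by (P2), and the law of $X_i$ does not depend on $w_i$ by (E1). Different users use independent randomness, so the law of $\Omega$ depends only on $w_{\mathcal T}$.

The variable $\Omega$ determines $Z_{\mathcal T}$ and the $T$ values $f(\alpha_n)$ for $n\in\mathcal T^+$. By (P3), $\Omega$ and $S(\mathcal U_1)$ determine $Y_{\mathcal U_1}$. This proves strong security, and with it the following result.

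**Theorem 2.** *Let $1\le T<U\le N$, $1\le K\le L$, and $q\ge N+U$. There are correct, strongly secure, dealer-free schemes with*
$$LR_2\le\left\lceil\frac{\min\{L,2\Lambda_{N-1}\}}{U-T}\right\rceil=:\bar\ell$$
*and with any one of the following pairs of costs.*

*(a) $LR_1=K+\log_q\binom LK$ and $J\le2L\bar\ell$.*

*(b) For any $0<\varepsilon\le1$, with $M=\lceil(1+\varepsilon)K\rceil$ and $B$ as in Lemma 3,*
$$LR_1=M(1+\log_qB),\qquad J=O\big(\varepsilon^{-1}(U-T)\,L\ln(eL/K)\big).$$

*(c) If $q>L$, then $LR_1\le2K$ and $J\le4(N-1)K^2$.*

*If $q>L$, the term $2\Lambda_{N-1}$ may be replaced by $2(N-1)K$, and encoding and decoding take polynomial time.*

*Remark 3 (Offline Efficiency).* When $D$ divides $L$, as assumed in [8], option (a) is no worse than [8] in any of the three costs. In option (b), $B\le2gL/K$, while $\Lambda_1\ge K\log_q((q-1)L/K)$. For fixed $\varepsilon$, its first rate is therefore within a factor $1+\varepsilon+o(1)$ of $\Lambda_1/L$ as $K\to\infty$ and $qL/K\to\infty$. In option (c), all three symbol counts are bounded independently of $L$. Remark 2 of [8] proposes computational security as a way to reduce the offline overhead. Options (b) and (c) reduce its dependence on $L$ while keeping perfect security.

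*Remark 4 (Small Error Probability).* The factor of two disappears if each user may err with probability $\delta$ on every fixed input. In option (a) or (b), let one user publish a uniform $\mathbf H$ with $m=\lceil\Lambda_{N-1}+\log_q(1/\delta)\rceil$ rows offline, and decode by exhaustive search. A wrong candidate has the correct sketch with probability $q^{-m}$, so a union bound over $\mathcal B_{N-1}$ bounds the error by $\delta$. Strong security holds for every $\mathbf H$. Conversely, Steps 1–3 above use only security. Fano's inequality in Step 4 then gives $DLR_2\ge(1-\delta)\Lambda_{N-1}-\log_q2$ for every strongly secure scheme with $U<N$.

### D. Numerical Comparison

The schemes of Theorems 1 and 2 output exactly the same aggregate as [8], so model accuracy is unchanged. The table evaluates the cost formulas at the experimental parameters of [8], namely $N=10$, $U=5$, $T=3$, and $K=0.01L$. We choose $L=10^6$ and $q=2^{32}$.

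| Scheme | $R_1$ | $R_2$ | Offline cost |
|---|---|---|---|
| Tang, Zhu, and Tang [8] | 0.0125 | 0.5000 | $10^{12}$ |
| Theorem 1(i), lower and upper bounds | 0.0125 | 0.0463 | dealer, exponential |
| Theorem 1(ii), lower and upper bounds | 0.0125 | 0.0518 | dealer, exponential |
| Theorem 2(a) | 0.0125 | 0.0900 | $1.8\times10^{11}$ |
| Theorem 2(b), $\varepsilon=1/4$ | 0.0170 | 0.0900 | $1.44\times10^{8}$ |
| Theorem 2(c) | 0.0200 | 0.0900 | $3.6\times10^{9}$ |

## IV. Conclusion

For $1\le T<U<N$, $q\ge N+U$, and inputs of full support, we determined both communication costs of decentralized top-$K$ secure aggregation with unrestricted keys, up to $O(1+\log_qL)$ symbols. We also gave dealer-free schemes whose second phase scales with the sparsity of the aggregate, including one with offline cost nearly linear in $L$. Two questions remain open: the rate region for $U=N$, and whether the optimal second rate can be reached with zero error and keys of polynomial length.
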